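# Globally Optimal Multiple Kernel Clustering: A Linear-Time Approximation Scheme with a Tight Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

*Multiple kernel clustering (MKC)* optimizes a labeling, a large margin hyperplane and a combination of kernels together. Zhao, Kwok and Zhang gave a cutting plane algorithm for it with time bound $O((D^{3.5}+nD)/\epsilon^2+D^{2.5}/\epsilon^4)$, for $n$ samples and $D$ features. Their accuracy guarantee concerns constraint violation only. In this paper, we give a randomized algorithm that returns an exactly feasible solution within a factor $1+\epsilon$ of the *global* optimum. Up to polynomial factors on the exponential term, it takes $O((n+2^{O(\kappa/\epsilon)})D)$ time, where $\kappa$ is the regularization parameter in the scale of the data. The exponent $\kappa/\epsilon$ is optimal up to a constant under the Gap Exponential Time Hypothesis. Moreover, we show that a local guarantee can be obtained in $\tilde O(nD+D/\epsilon^3)$ time for fixed $\kappa$, and we extend the global scheme to the multi-class setting.

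## 1 Introduction

*Maximum margin clustering (MMC)* looks for the labeling of a data set on which a *support vector machine (SVM)* has the smallest objective value [21]. Since the outcome depends on the kernel, Zhao, Kwok and Zhang [24] proposed *multiple kernel clustering*, which also learns a non-negative combination of $M$ base kernels. Their main theorem states that a *cutting plane* algorithm, with the *constrained concave-convex procedure (CCCP)* as its inner solver, takes

$$O\left(\frac{D^{3.5}+nD}{\epsilon^2}+\frac{D^{2.5}}{\epsilon^4}\right)\tag{1.1}$$

time. Here the regularization parameter $C$ and a data-dependent quantity are treated as constants.

However, $\epsilon$ in (1.1) only bounds the violation of the constraints, and the objective value is not compared with the optimum. The proof also takes its bound on the number of CCCP iterations from experiments. Later work includes local methods [19], convex relaxations [12], and branch-and-cut for the semi-supervised problem [17]. To our knowledge, none of it gives an approximation scheme for the soft-margin objective, even with one kernel. The closest rigorous result is due to Karnin et al. [9]. They solve single-kernel *hard-margin* MMC in the unit ball in time $n^{O(1/\vartheta^2)}$, where $\vartheta$ is the margin, and prove a nearly matching lower bound.

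Results on supervised learning suggest trying all labelings of a small sample. Let $\kappa\ge1$ be the normalized regularization parameter defined in (2.4). Alishahi et al. [1] recently showed that approximating the regularized hinge objective everywhere within $1\pm\epsilon$ takes $\Theta(\kappa^2/\epsilon^2)$ samples, which leads to $2^{O(\kappa^2/\epsilon^2)}$ labelings. The usual additive bound for stochastic gradient methods [11, 18] leads to $2^{O(\kappa^2/\epsilon)}$ labelings, because the optimum can be as small as order $C/\kappa$.

In this paper, we show that the right exponent is $\kappa/\epsilon$. Our results are as follows.

* A $(1+\epsilon)$-approximation of the global MKC optimum can be found with $O(nD)$ work on the full data, plus a search of size $2^{O(\kappa/\epsilon)}$, up to polynomial factors, whose cost is linear in $D$ and does not grow with $n$ (Theorem 3.1).
* The exponent cannot be improved under Gap-ETH, either for fixed small $\epsilon$ or for bounded $\kappa$. A global guarantee within a polynomial bound such as (1.1) would imply $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3.2).
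* The local optimality that CCCP aims at can be reached in less time than (1.1) in each of $n$, $D$ and $1/\epsilon$ (Theorem 3.3).
* For $m$ clusters, a global scheme exists with an extra factor $\log(m(2+\kappa))$ in the exponent (Theorem 4.1).

Several of our tools are known. Exhaustive labeling of a sample goes back to [2, 7], and guessing the feedback of an online learner appears in [3, 4]. Tight exponential bounds of a similar kind are known for training ReLUs [6]. We use the mixed-norm form of multiple kernel learning [10, 15], dual averaging [20] with linear weights [11], and the sampling distribution of [1]. The main technical step is a *relative* error bound for dual averaging after $O(\kappa/\epsilon)$ labels (Theorem 2.1). It is an online, mixed-norm counterpart of Zhang's leave-one-out bounds [23].

Section 2 develops the two-class algorithm and proves its accuracy. Section 3 contains the upper and lower bounds on time complexity. Section 4 treats several classes, and Section 5 concludes.

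## 2 Multiple Kernel Clustering by Sampling

**2.1 Formulation** Let $\Phi(x)=(\Phi_1(x),\dots,\Phi_M(x))\in\mathbb R^D$ collect the $M$ feature maps. As in [24], the feature vectors are given explicitly. Write $|\cdot|$ for the Euclidean norm and $[a]_+=\max\{a,0\}$. After the slack variables are eliminated, problem (2.6) of [24] reads

$$\begin{aligned}\min_{\beta,v,b}\quad&\frac12\sum_{k=1}^M\frac{|v_k|^2}{\beta_k}+\frac Cn\sum_{i=1}^n\big[1-|v^T\Phi(x_i)+b|\big]_+\\ \text{s.t.}\quad&\beta\ge0,\quad\sum_k\beta_k^2\le1,\quad\Big|\sum_i\big(v^T\Phi(x_i)+b\big)\Big|\le l,\end{aligned}\tag{2.2}$$

with $0/0=0$. Define a pair of dual norms and a regularizer by

$$\|v\|=\Big(\sum_k|v_k|^{4/3}\Big)^{3/4},\qquad\|w\|_*=\Big(\sum_k|w_k|^4\Big)^{1/4},\qquad G(v)=\tfrac12\|v\|^2 .$$

The following facts are standard [8, 10, 15].

LEMMA 2.1. *(a) The minimum over $\beta$ of the first term of (2.2) is $G(v)$. For $v\ne0$ it is attained at $\beta_k=(|v_k|/\|v\|)^{2/3}$.*

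*(b) The minimizer of $G(v)-w^Tv$ has blocks $|w_k|^2w_k/\|w\|_*^2$, and is $0$ if $w=0$.*

*(c) $G$ is $\frac13$-strongly convex with respect to $\|\cdot\|$.*

*Proof.* Hölder's inequality gives $\sum_k|v_k|^{4/3}\le(\sum_k|v_k|^2/\beta_k)^{2/3}(\sum_k\beta_k^2)^{1/3}$, with equality at the stated $\beta$. This proves (a).

The conjugate of $G$ is $G^*(w)=\frac12S^{1/2}$, where $S=\sum_k|w_k|^4$. Its gradient is the continuous map in (b). At $w\neq0$, its second derivative in direction $d$ is at most

$$\tfrac14S^{-1/2}\cdot12\sum_k|w_k|^2|d_k|^2\le3\|d\|_*^2 .$$

The conjugate of a convex $3$-smooth function is $\frac13$-strongly convex in the dual norm [8], which gives (c). □

Let $\mu=\frac1n\sum_i\Phi(x_i)$, $z_i=\Phi(x_i)-\mu$ and $h=l/n$. Renaming $b+v^T\mu$ as $b$ turns (2.2) into

$$\mathrm{OPT}=\min_{v,\ |b|\le h}J(v,b),\qquad J(v,b)=G(v)+\frac Cn\sum_i\big[1-|v^Tz_i+b|\big]_+ .\tag{2.3}$$

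If $h\ge1$, then $(v,b)=(0,1)$ has cost zero. The problem is also trivial if all $z_i$ vanish. We exclude these cases and put

$$\gamma=1-h,\qquad R^2=\frac1n\sum_i\|z_i\|_*^2,\qquad\kappa=\frac{CR^2}{\gamma},\qquad\theta=\frac{\gamma}{2+8\kappa}.\tag{2.4}$$

For one kernel, $R^2$ is the total variance of the features. If all base kernels satisfy $K_k(x,x)\le1$, then $\frac1n\sum_i|z_{ik}|^4\le4$ for every block $k$, and so $R^2\le2\sqrt M$.

For $y\in\{\pm1\}^n$, let $J_y$ be the supervised objective obtained by replacing $|v^Tz_i+b|$ with $y_i(v^Tz_i+b)$. Then $J=\min_yJ_y$.

LEMMA 2.2. $C\theta\le\mathrm{OPT}\le C$.

*Proof.* We have $J(0,0)=C$. The average loss of any feasible point is at least $\gamma-R\|v\|$. If $R\|v\|\le\gamma/2$, then $J\ge C\gamma/2$. Otherwise $G(v)\ge\gamma^2/(8R^2)=C\gamma/(8\kappa)$. □

**2.2 Dual Averaging with Known Labels** Consider the convex problem

$$F^*=\min_{v\in\mathcal K}F(v),\qquad F(v)=G(v)+\frac Cn\sum_i\ell_i(v),$$

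where $\mathcal K$ is a nonempty closed convex set. Each $\ell_i$ is the maximum of zero and finitely many affine *pieces* $c-a^Tv$ with $\|a\|_*\le r_i$, where $\frac1n\sum_ir_i^2=R^2$. For example, $F=J_y(\cdot,b)$ has this form with $r_i=\|z_i\|_*$ and $c=1-y_ib\ge\gamma$. Set

$$\omega_i=\frac{2R^2}{R^2+r_i^2},\qquad p_i=\frac1{n\omega_i},\qquad W_t=\frac{t(t+1)}2 .$$

Then $\sum_ip_i=1$, $\omega_i\le2$ and $\omega_ir_i^2\le2R^2$.

> **Algorithm 1** Dual averaging started at time $s$.
>
> **Input:** integers $1\le s\le T$ and a tolerance $\zeta\ge0$.
>
> **for** $t=s,\dots,T$:
>
> 1. Compute $v_t\in\mathcal K$ minimizing $\psi_t(u)=W_tG(u)+\sum_{j=s}^{t-1}jL_j(u)$ over $\mathcal K$ to within $\zeta$.
> 2. Draw $i_t$ independently from $p$.
> 3. If $\ell_{i_t}(v_t)=0$, set $X_t=0$ and $L_t=0$. Otherwise take a piece $c-a^Tv$ that attains $\ell_{i_t}(v_t)$, and set $X_t=C\omega_{i_t}$ and $L_t(u)=X_t(c-a^Tu)$.
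>
> **Output:** $\bar v=\sum_{t=s}^Ttv_t\big/\sum_{t=s}^Tt$.

When $\mathcal K=\mathbb R^D$, Lemma 2.1(b) performs step 1 exactly in $O(D)$ time.

LEMMA 2.3. *Let $s\le\tau\le T$ and $u\in\mathcal K$, and let all sums run over $s\le t\le\tau$. On every run,*

$$\sum t\big(G(v_t)+L_t(v_t)\big)\le W_\tau G(u)+\sum tL_t(u)+12CR^2\sum X_t+2\zeta\tau.\tag{2.5}$$

*Moreover, $\mathbb EX_t\le C$ and*

$$\sum t\,\mathbb EF(v_t)\le W_\tau F^*+12CR^2\sum\mathbb EX_t+2\zeta\tau.\tag{2.6}$$

*Proof.* The function $\psi_t$ is $W_t/3$-strongly convex, and its value at the midpoint of $u$ and $v_t$ is at least $\psi_t(v_t)-\zeta$. Hence

$$\psi_t(u)\ge\psi_t(v_t)+\frac{W_t}{12}\|u-v_t\|^2-2\zeta .$$

The slope $g_t$ of $L_t$ satisfies $\|g_t\|_*^2\le2CR^2X_t$. For every real $x$,

$$\frac{W_t}{12}x^2-t\|g_t\|_*x\ge-\frac{3t^2}{W_t}\|g_t\|_*^2\ge-12CR^2X_t .$$

With $U_t=\psi_t(v_t)-tG(v_t)$, these bounds give, for all $u\in\mathcal K$,

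$$\psi_t(u)+tL_t(u)\ge U_t+t\big(G(v_t)+L_t(v_t)\big)-12CR^2X_t-2\zeta .$$

For $t<\tau$, take $u=v_{t+1}$, so that the left side equals $U_{t+1}$. For $t=\tau$, take the given $u$. Summing and using $U_s=(W_s-s)G(v_s)\ge0$ proves (2.5).

Conditionally on the past, $L_t(v_t)$ has mean $F(v_t)-G(v_t)$. For fixed $u$, we have $\mathbb EL_t(u)\le F(u)-G(u)$, and this bound is non-negative. Also $\mathbb EX_t\le C\sum_ip_i\omega_i=C$. Taking $u$ to be the minimizer of $F$ and using $\sum t\le W_\tau$ proves (2.6). □

We will also use the following implication:

$$\sum_{t=s}^\tau ta_t\le AW_\tau\ \text{ for all }s\le\tau\le T,\quad A\ge0\qquad\Longrightarrow\qquad\sum_{t=s}^Ta_t\le AT.\tag{2.7}$$

Indeed, let $B_\tau$ be the weighted sum on the left. Summation by parts gives $\sum_{t=s}^Ta_t=\frac{B_T}{T+1}+\sum_{t=s}^T\frac{B_t}{t(t+1)}\le\frac{AT}2+\frac{AT}2$.

Substituting $\mathbb EX_t\le C$ in (2.6) yields only an additive error. A relative error needs $\mathbb EX_t$ to be of the order of $F^*$. The hinge loss gives no pointwise bound of this kind, since a sample just inside the margin has almost no loss and a full gradient. We obtain the bound on average by comparing the iterates with *twice* the optimum.

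THEOREM 2.1. *Suppose that $\mathcal K=\mathbb R^D$ and that every piece has $c\ge\gamma$. Let $0<\eta\le1$, $s=\lceil24\kappa\rceil$, $T=\lceil300\kappa/\eta\rceil$ and $\zeta\le\kappa F^*$. Then $\mathbb EF(\bar v)\le(1+\eta)F^*$.*

*Proof.* Let $v^*$ minimize $F$, and put $A_t=\gamma\,\mathbb EX_t$. Then $CR^2\,\mathbb EX_t=\kappa A_t$. Since $c\ge\gamma$,

$$L_t(2v^*)\le2L_t(v^*)-\gamma X_t,\qquad G(2v^*)=4G(v^*).$$

Apply (2.5) with $u=2v^*$ and take expectations. The left side is non-negative, so

$$0\le4W_\tau F^*-\sum_{t=s}^\tau(t-12\kappa)A_t+2\kappa\tau F^* .$$

Because $s\ge24\kappa$, we have $t-12\kappa\ge t/2$ and $2\kappa\tau\le W_\tau/2$. Thus $\sum_{t=s}^\tau tA_t\le9F^*W_\tau$ for every $\tau$, and (2.7) gives $\sum_{t=s}^TA_t\le9F^*T$. Substituting this in (2.6),

$$\sum_{t=s}^Tt\,\mathbb EF(v_t)\le W_TF^*+110\kappa TF^*\le\Big(1+\frac{220\kappa}T\Big)W_TF^* .$$

The weights sum to $W_T-W_{s-1}\ge(1-\frac{s-1}T)W_T\ge(1-\frac{24\kappa}T)W_T$. By convexity,

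$$\mathbb EF(\bar v)\le\frac{1+0.8\eta}{1-0.1\eta}F^*\le(1+\eta)F^*.\qquad\square$$

**2.3 The Clustering Algorithm** Algorithm 1 reads at most $T$ labels. We therefore run it on every possible string of labels and compare the results on a fresh sample.

> **Algorithm 2** Approximation scheme for two-class MKC.
>
> **Input:** the features, $C$, $l$, and $\epsilon,\delta\in(0,1)$.
>
> 1. Set $\eta=\epsilon/10$, and take $s,T$ from Theorem 2.1. Choose a grid of $O(1/(\eta\theta))$ points in $[-h,h]$ that comes within $\eta\theta$ of every point of that interval.
> 2. Repeat the following $\lceil\log_2(2/\delta)\rceil$ times. Draw $i_s,\dots,i_T$ independently from $p$. For every grid point $b$ and every sign string $(\sigma_s,\dots,\sigma_T)$, run Algorithm 1 on these indices with $\zeta=0$, using the loss $[1-\sigma_t(v^Tz_{i_t}+b)]_+$ at time $t$. Record $(\bar v,b)$ as a candidate.
> 3. Let $Q$ be the number of candidates. Draw $N=\lceil3\ln(4Q/\delta)/(\eta^2\theta)\rceil$ fresh uniform indices. Estimate $J$ at each candidate by averaging the loss over these indices.
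> 4. Return the candidate with the smallest estimate, the weights $\beta$ of Lemma 2.1, and the labels $\operatorname{sgn}(v^Tz_i+b)$.

**2.4 Accuracy of the Algorithm**

THEOREM 2.2. *The output of Algorithm 2 is feasible. With probability at least $1-\delta$, its objective value is at most $(1+\epsilon)\mathrm{OPT}$.*

*Proof.* Every candidate has $|b|\le h$ and is therefore feasible.

Fix an optimal solution and its labeling $y^*$, and let $b$ be the grid point nearest to its bias. The function $J_{y^*}$ is $C$-Lipschitz in the bias. By Lemma 2.2, $F=J_{y^*}(\cdot,b)$ has

$$F^*\le\mathrm{OPT}+C\eta\theta\le(1+\eta)\mathrm{OPT}.$$

In each repetition, one of the strings tried is $\sigma_t=y^*_{i_t}$. The run with this string and this $b$ has exactly the distribution of Algorithm 1 on $F$. Apply Theorem 2.1 and Markov's inequality to $F(\bar v)-F^*\ge0$. With probability at least $1/2$,

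$$J(\bar v,b)\le F(\bar v)\le(1+2\eta)F^* .$$

So some candidate satisfies this bound with probability at least $1-\delta/2$.

Now condition on the candidates. For each of them, the losses lie in $[0,1]$ and have mean at most $J/C$, where $J/C\ge\theta$. By Bernstein's inequality, the estimate differs from $J$ by more than $\eta J$ with probability at most $2e^{-N\eta^2\theta/3}\le\delta/(2Q)$. Hence, with probability at least $1-\delta$ overall, the output costs at most

$$\frac{1+\eta}{1-\eta}(1+2\eta)(1+\eta)\,\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}.\qquad\square$$

## 3 Time Complexity Analysis

We count arithmetic operations, including square roots and random draws. Exact arithmetic is not essential: the $r_i$ may be rounded up, and Theorem 2.1 allows an error $\zeta=\kappa C\theta$ in each step of Algorithm 2.

THEOREM 3.1. *With probability at least $1-\delta$, Algorithm 2 returns a $(1+\epsilon)$-approximate global minimizer of (2.2). It takes*

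$$O\Big(nD+2^{O(\kappa/\epsilon)}\,(\epsilon\gamma)^{-4}\,D\log^2(2/\delta)\Big)$$

*time, with absolute implied constants. For $CR^2\ge1$ and constant $\delta$, this is $O\big((n+2^{O(\kappa/\epsilon)})D\big)$.*

*Proof.* Accuracy is Theorem 2.2. Centering the data, computing $p$, building an alias table for constant-time sampling, and writing the labels take $O(nD)$ time. Each candidate takes $O(TD)$ time to generate and $O(ND)$ time to evaluate. Furthermore,

$$T\le1+\frac{3000\kappa}{\epsilon},\qquad Q=O\Big(\frac{2^T\log(2/\delta)}{\epsilon\theta}\Big),\qquad N=O\Big(\frac{\log(4Q/\delta)}{\epsilon^2\theta}\Big).$$

Since $1/\theta=(2+8\kappa)/\gamma$, and fixed powers of $T$ and $2+8\kappa$ are $O(2^{O(\kappa/\epsilon)})$, the total $O(nD+Q(T+N)D)$ has the stated form. If $CR^2\ge1$, then $1/(\epsilon\gamma)\le\kappa/\epsilon$, and this factor is absorbed as well. □

**3.1 Optimality of the Exponent** We use the randomized *Gap Exponential Time Hypothesis (Gap-ETH)* [5, 13] in the following form. There are constants $\alpha,c_0>0$ such that no bounded-error algorithm with running time $O(2^{c_0\nu})$ distinguishes satisfiable 3-CNF formulas with $\nu$ clauses from those in which every assignment violates at least $\alpha\nu$ clauses.

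THEOREM 3.2. *Fix $l>0$ and $M=1$. Consider algorithms that, with probability at least $2/3$, return a feasible point of cost at most $\mathrm{OPT}+\epsilon C$. These include all $(1+\epsilon)$-approximation algorithms.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none runs in time polynomial in the input length and $1/\epsilon$, even on inputs with $\kappa\le1$.*

*(b) Under Gap-ETH, there are $c,\epsilon_0>0$ such that none runs in time $2^{c\kappa/\epsilon}$ times such a polynomial. This remains true if $\epsilon$ is any fixed rational in $(0,\epsilon_0]$. It also remains true if, instead, the inputs are restricted to $\kappa\le\kappa_0$ for any fixed $\kappa_0>0$.*

The proof uses two lemmas. The first expresses the MKC optimum through a maximum cut, for a whole range of values of $C$. The second is the classical reduction from satisfiability to maximum cut (cf. [16]), included to keep track of its size.

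LEMMA 3.1. *Let $H$ be a multigraph with $e$ edges, no loops and no isolated vertices, and let $\operatorname{mc}(H)$ be the size of its maximum cut. Orient the edges arbitrarily. Let $a_u\in\mathbb R^e$ be the signed incidence vector of vertex $u$, and $d_u$ its degree. Take as data $qd_u$ copies of $a_u/d_u$ for each $u$, where $q\ge1$ is an integer. Then $n=2qe$, $\mu=0$ and $R\le1$. For $0<C\le e$,*

$$V-Ch\le\mathrm{OPT}\le V,\qquad V=C-\frac{C^2\operatorname{mc}(H)}{2e^2}.$$

*Proof.* The first claims follow from $\sum_ua_u=0$ and $|a_u|^2=d_u$. For a signing $y$ of the vertices, put $w_y=\frac C{2e}\sum_uy_ua_u$. Its coordinates are $\pm C/e$ on the edges cut by $y$, and zero elsewhere. Since $[1-|t|]_+\ge1-|t|$,

$$J(v,0)\ge\tfrac12|v|^2+C-\max_yv^Tw_y\ge C-\tfrac12\max_y|w_y|^2=V .$$

Let $y$ be a maximum cut and take $v=w_y$. Then $|v^Ta_u/d_u|\le C/e\le1$ for all $u$, so the first inequality is an equality. Thus $J(v,0)\le C-\frac12|w_y|^2=V$. Finally, a feasible bias changes $J$ by at most $Ch$. □

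LEMMA 3.2. *Let a 3-CNF formula have $\nu$ clauses, and let $\nu_0$ be the least number of clauses violated by an assignment. One can construct in polynomial time a multigraph $H$ as in Lemma 3.1 with $e\le18\nu$ and $\operatorname{mc}(H)=16\nu-2\nu_0$.*

*Proof.* Repeat literals so that each clause has three. Introduce one common new variable $o$. Replace each clause $a\vee b\vee c$ by the triples $(a,b,w)$ and $(\neg w,c,o)$, where $w$ is a new variable for that clause.

The vertices are the two literals of each variable that occurs. Put a triangle on each triple, discarding loops. If a variable occurs $k$ times in the triples, join its two literals by $2k$ parallel edges. There are $12\nu$ edges of this last kind, and at most $6\nu$ triangle edges.

If the two literals of a variable lie on the same side of a cut, moving one of them gains $2k$ edges and loses at most $2k$. So some maximum cut separates all such pairs. It defines an assignment in which the side of $o$ is false. A triangle contributes $2$ unless its literals are all equal, in which case it contributes $0$. With the best choice of $w$, the two triangles of a clause contribute $4$ if the clause is satisfied and $2$ otherwise. □

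*Proof of Theorem 3.2.* Let $0<\alpha\le1$ and $0<\epsilon\le\alpha/54$ be rational. Apply the two lemmas with $C=54\epsilon e/\alpha\le e$ and $q=\lceil l/\epsilon\rceil$. Then $h\le\epsilon$, and

$$\kappa\le2C\le1944\,\epsilon\nu/\alpha.\tag{3.8}$$

Put $V_0=C-8C^2\nu/e^2$. If the formula is satisfiable, then $\mathrm{OPT}\le V_0$. If $\nu_0\ge\alpha\nu$, then

$$\mathrm{OPT}\ge V_0+\frac{C^2\alpha\nu}{e^2}-\epsilon C\ge V_0+\frac{C^2\alpha}{18e}-\epsilon C=V_0+2\epsilon C .$$

A feasible point of cost at most $\mathrm{OPT}+\epsilon C$ therefore distinguishes the two cases.

For (a), take $\alpha=1/\nu$ and $\epsilon=1/(1944\nu^2)$. Then $\kappa\le1$, and the algorithm decides satisfiability.

For (b), take $\alpha$ and $c_0$ from Gap-ETH, and set $\epsilon_0=\alpha/54$ and $c=c_0\alpha/3888$. By (3.8), the running time would be $2^{c_0\nu/2}\operatorname{poly}(\nu,1/\epsilon)$. This contradicts Gap-ETH for fixed $\epsilon\le\epsilon_0$. It also does so for $\epsilon=\alpha\kappa_0/(1944\nu)$ and large $\nu$, where we may assume $\kappa_0$ rational. This last choice ensures $\kappa\le\kappa_0$. □

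The dependence on the number of kernels is also tight. For $K_k(x,x)\le1$ and $l\le n/2$, the exponent in Theorem 3.1 is $O(C\sqrt M/\epsilon)$. If all $M$ feature maps coincide, the minimum of $G(v)$ subject to $\sum_kv_k=w$ is $|w|^2/(2\sqrt M)$. Up to scaling, the problem is then the single-kernel problem with parameter $C\sqrt M$, and the reduction above applies.

**3.2 A Local Guarantee in Polynomial Time** Let $y$ be the labeling induced by a feasible point $(v,b)$, and let $J_y^*$ be the minimum of $J_y$ over feasible points. Define

$$\operatorname{gap}(v,b)=J(v,b)-J_y^* .$$

This is the most that can be gained by retraining the hyperplane and the kernel on the current labels.

Suppose that the last CCCP call in [24] ends at a fixed point. That point solves a relaxation of $\min J_y$, and raising its slack by $\epsilon$ makes it feasible. Its gap is therefore at most $C\epsilon$. The next theorem reaches this guarantee without any assumption on convergence. The method is a stochastic difference-of-convex iteration, in the spirit of [22].

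THEOREM 3.3. *Let $\epsilon,\delta\in(0,1)$. From any feasible starting point, one can compute with probability at least $1-\delta$ a feasible point of no greater cost whose gap is at most $C\epsilon$. The time taken is*

$$O\Big(nD+\big(CR^2\epsilon^{-2}+\epsilon^{-3}\big)D\log^2\frac2{\epsilon\delta}\Big).$$

*Proof.* Let $y$ be the labeling of the current point. Each $y_i$ can be computed on demand in $O(D)$ time. Let $(v^\circ,b^\circ)$ attain $J_y^*$.

Run Algorithm 1 with $s=1$ and $\zeta=0$, using the loss $[1-y_{i_t}(v^Tz_{i_t}+b_t)]_+$ at time $t$. Here $b_1=0$, and $b_{t+1}$ is the projection of $b_t+\lambda tX_ty_{i_t}$ onto $[-h,h]$, with $\lambda=1/(2CT^{3/2})$. Expanding $(b_{t+1}-b^\circ)^2$, summing, and using $X_t\le2C$ gives

$$\sum_{t\le T}tX_ty_{i_t}(b^\circ-b_t)\le\frac1{2\lambda}+2\lambda C^2T^3=2CT^{3/2}.$$

The left side is the amount by which $\sum_ttL_t(v^\circ)$ exceeds the same sum with each $b_t$ replaced by $b^\circ$. Inequality (2.5) still holds, since its proof uses only the slopes of the $L_t$. Taking expectations, the weighted averages $(\bar v,\bar b)$ satisfy

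$$\mathbb EJ_y(\bar v,\bar b)\le J_y^*+\frac{24C^2R^2}T+\frac{4C}{\sqrt T}.$$

For a suitable $T=O(CR^2/\epsilon+1/\epsilon^2)$, the right side is at most $J_y^*+C\epsilon/8$.

Put $\Lambda=\log(2/(\epsilon\delta))$. A *round* makes $O(\Lambda)$ independent runs. It then estimates $J$ at their outputs and at the current point, using $O(\Lambda/\epsilon^2)$ fresh uniform indices. If the best output has an estimate at least $C\epsilon/2$ below that of the current point, we move to it. Otherwise we stop. We allow at most $\lceil6/\epsilon\rceil+2$ rounds.

By the inequalities of Markov and Hoeffding, the following holds in all rounds with probability at least $1-\delta$: some output has $J\le J_y^*+C\epsilon/4$, and all estimates are accurate to $C\epsilon/8$. On this event, each move lowers $J$ by at least $C\epsilon/4$. The first move ends at cost at most $J_y^*+C\epsilon/2\le3C/2$, so the procedure stops within the allowed number of rounds. When it stops,

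$$J\le J_y^*+\frac{C\epsilon}4+\frac{C\epsilon}2+2\cdot\frac{C\epsilon}8=J_y^*+C\epsilon .$$

Each round takes $O((T\Lambda+\Lambda^2/\epsilon^2)D)$ time, which gives the bound. □

For constant $CR^2$ and $\delta$, this replaces (1.1) by $O(nD+D\epsilon^{-3}\log^2(2/\epsilon))$.

## 4 Multi-Class Multiple Kernel Clustering

**4.1 Multi-Class Formulation** Let $v=(v^1,\dots,v^m)$, with one vector in $\mathbb R^D$ per class. The $k$th block is now $v_k=(v_k^1,\dots,v_k^m)$, and $G$ is defined from these blocks as before. By Lemma 2.1, problem (4.31) of [24] is the minimization of

$$J(v)=G(v)+\frac Cn\sum_i\min_y\ell_{i,y}(v),\qquad\ell_{i,y}(v)=\max_{r\ne y}\big[1-(v^y-v^r)^T\Phi(x_i)\big]_+,\tag{4.9}$$

over $\mathcal K=\{v:|(v^p-v^q)^T\mu|\le l/n\text{ for all }p,q\}$. The inner minimum lies in $[0,1]$. It is attained at the *predicted label* $\arg\max_p(v^p)^T\Phi(x_i)$, with ties broken by a fixed rule.

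In this section, set

$$r_i=R=\sqrt2\max_j\|\Phi(x_j)\|_*,\qquad\kappa=CR^2,\qquad\theta=\frac1{2+8\kappa}.$$

Then Section 2.2 applies with uniform sampling. The proof of Lemma 2.2, with $\gamma=1$, gives $C\theta\le\mathrm{OPT}\le C$.

**4.2 Enumerating the Mistakes** Theorem 2.1 no longer applies, because $2v^*$ may violate the balance constraints. Instead we make a longer run and enumerate only the times at which the predicted label is wrong, as in [3].

THEOREM 4.1. *Let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, one can compute $v\in\mathcal K$ with $J(v)\le(1+\epsilon)\mathrm{OPT}$, together with its labels and kernel weights, in time*

$$O\Big(mnD+\big(m(2+\kappa)\big)^{O(1+\kappa/\epsilon)}\,\epsilon^{-2}MD\log^2(2/\delta)\Big).$$

*Proof.* Try every $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho\ge\theta/2$. One of them satisfies $C\rho\le\mathrm{OPT}\le2C\rho$, and we analyze that one. Set

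$$\eta=\frac\epsilon{10},\quad s=\Big\lceil\frac{26\kappa}\rho\Big\rceil,\quad T=\Big\lceil\frac{104\kappa}{\rho\eta}\Big\rceil,\quad\zeta=\frac{\kappa C}2,\quad B=\lceil16\rho T\rceil .$$

Note that $B=O(1+\kappa/\epsilon)$.

*The run with optimal labels.* Fix an optimal labeling $y^*$ and run Algorithm 1 with $\ell_i=\ell_{i,y_i^*}$. Then $F^*=\mathrm{OPT}$ and $J\le F$. By (2.6),

$$\sum_{t=s}^\tau t\,\mathbb EF(v_t)\le W_\tau F^*+13\kappa C\tau\le\Big(1+\frac{26\kappa}{\rho\tau}\Big)W_\tau F^*.\tag{4.10}$$

Taking $\tau=T$ and dividing by $W_T-W_{s-1}\ge(1-\eta/4)W_T$ gives

$$\mathbb EF(\bar v)\le\frac{1+\eta/4}{1-\eta/4}F^*\le(1+\eta)F^*.$$

For every $\tau\ge s$, the right side of (4.10) is at most $2W_\tau F^*$. So (2.7) gives $\sum_t\mathbb EF(v_t)\le2F^*T\le4C\rho T$.

Call time $t$ a *mistake* if $v_t$ predicts a label other than $y^*_{i_t}$ for sample $i_t$. A mistake implies $\ell_{i_t}(v_t)\ge1$, and so has probability at most $\mathbb EF(v_t)/C$. The expected number of mistakes is thus at most $4\rho T$. By two applications of Markov's inequality, with probability at least $1/4$ there are at most $B$ mistakes and $J(\bar v)\le(1+2\eta)\mathrm{OPT}$.

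*Enumeration.* Draw the indices once. Make all runs that use the predicted label except at $B$ or fewer times, where they use an arbitrary label. These include the run above whenever it has at most $B$ mistakes. Their number is at most

$$\sum_{j\le B}\binom Tjm^j\le\Big(\frac m\rho\Big)^B(1+\rho)^T\le\big(m(2+\kappa)\big)^{O(1+\kappa/\epsilon)} .$$

Repeat this $\lceil4\ln(2/\delta)\rceil$ times, and select among all outputs by step 3 of Algorithm 2. As in Theorem 2.2, with probability at least $1-\delta$ the result costs at most $\frac{1+\eta}{1-\eta}(1+2\eta)\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}$. It lies in $\mathcal K$ because $\mathcal K$ is convex.

*Cost of one step.* Up to an additive constant, $\psi_t/W_t$ equals $G(v)-w^Tv$ with $\|w\|_*\le CR$. Since $0\in\mathcal K$, its minimizer $v^\dagger$ has $|v^\dagger|\le\|v^\dagger\|\le2CR$. Using $\|v\|\le M^{1/4}|v|$, this function is $5\sqrt M\,CR$-Lipschitz on the Euclidean ball of radius $2CR$ about $v^\dagger$.

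We use the following result [14, Theorem 3.2.2]. If a convex function is $L$-Lipschitz on the ball of radius $r$ about a constrained minimizer, then $I$ normalized projected subgradient steps from a feasible point of that ball produce an iterate with error at most $Lr/\sqrt I$. Starting from $0$, it follows that $I=400MW_T^2$ steps give error at most $\zeta/W_T$, as required.

Euclidean projection onto $\mathcal K$ is the identity if $\mu=0$. Otherwise it clips the $m$ components along $\mu/|\mu|$ to an interval of length $l/(n|\mu|)$. The position of this interval minimizes a convex piecewise quadratic function of one variable with $2m$ breakpoints. So each subgradient step takes $O(mD+m^2)$ time.

Finally, $T=O(1+\kappa(1+\kappa)/\epsilon)$. Hence powers of $T$, $m$ and $1/\theta$ are absorbed by the exponential factor. Selection contributes the factor $\epsilon^{-2}$, and writing the labels takes $O(mnD)$ time. □

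## 5 Conclusions

We have shown that two-class multiple kernel clustering can be solved within a factor $1+\epsilon$ of its global optimum in time linear in the size of the data. The remaining cost is exponential in $\kappa/\epsilon$, and this exponent is optimal under Gap-ETH. A local guarantee is available in polynomial time below the cutting plane bound of [24].

The algorithms are randomized, the constants in the exponents are large, and we make no claim about practical speed. For several classes, we do not know whether the factor $\log(m(2+\kappa))$ in the exponent is necessary.

## References

[1] M. Alishahi, A. Munteanu, S. Omlor, and J. M. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.

[2] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. In *STOC*, 1995.

[3] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

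[4] I. Diakonikolas, D. M. Kane, and P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. In *NeurIPS*, 2020.

[5] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.

[6] S. Goel, A. Klivans, P. Manurangsi, and D. Reichman. Tight hardness results for training depth-2 ReLU networks. In *ITCS*, 2021.

[7] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In *SoCG*, 1994.

[8] S. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *JMLR*, 13, 2012.

[9] Z. Karnin, E. Liberty, S. Lovett, R. Schwartz, and O. Weinstein. Unsupervised SVMs: On the complexity of the furthest hyperplane problem. In *COLT*, 2012.

[10] M. Kloft, U. Brefeld, S. Sonnenburg, and A. Zien. $\ell_p$-norm multiple kernel learning. *JMLR*, 12, 2011.

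[11] S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

[12] Y.-F. Li, I. W. Tsang, J. T. Kwok, and Z.-H. Zhou. Convex and scalable weakly labeled SVMs. *JMLR*, 14, 2013.

[13] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] F. Orabona, L. Jie, and B. Caputo. Multi kernel learning with online-batch optimization. *JMLR*, 13, 2012.

[16] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 43, 1991.

[17] V. Piccialli, J. Schwiddessen, and A. M. Sudoso. Optimization meets machine learning: An exact algorithm for semi-supervised support vector machines. arXiv:2312.09789, 2023.

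[18] S. Shalev-Shwartz, Y. Singer, and N. Srebro. Pegasos: Primal estimated sub-gradient solver for SVM. In *ICML*, 2007.

[19] F. Wang, B. Zhao, and C. Zhang. Linear time maximum margin clustering. *IEEE Transactions on Neural Networks*, 21, 2010.

[20] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 11, 2010.

[21] L. Xu, J. Neufeld, B. Larson, and D. Schuurmans. Maximum margin clustering. In *NIPS*, 2004.

[22] Y. Xu, Q. Qi, Q. Lin, R. Jin, and T. Yang. Stochastic optimization for DC functions and non-smooth non-convex regularizers with non-asymptotic convergence. In *ICML*, 2019.

[23] T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 15, 2003.

[24] B. Zhao, J. T. Kwok, and C. Zhang. Multiple kernel clustering. In *SDM*, 2009.
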